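# Multi Change Point Detection for Markov Chains with Unknown Mixing: Exact Adaptation via Path Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slowly mixing Markov chain can imitate a change of distribution. Nonparametric change point methods for Markovian data are therefore calibrated with a bound on mixing or regeneration times. This paper shows that no such bound is needed, and determines the cost of doing without one. We first prove an exponential inequality that holds for transient, reducible and arbitrarily slow chains alike. In it, a mixing hypothesis is replaced by an observable condition on where the path meets itself. From it we build a scan, free of tuning constants, that controls false detections in finite samples. The scan isolates each change at the minimax optimal radius, which is the sum of an oracle term and a birthday term. The birthday term grows like the square root of the number of states and does not depend on the size of the change. When it is of lower order, the scan attains the exact constant of an oracle that knows the dependence. Positive Harris recurrence alone gives a logarithmic radius. The scan runs in almost linear time.

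## 1 INTRODUCTION

Since Page (1954), detecting a change has meant comparing an observed fluctuation with those that can occur without a change. For dependent data the latter are unknown. Banerjee, Lei and Mehrotra (2026) recently segmented Markovian data nonparametrically by minimising a penalised clustering variance. Their guarantee has two restrictions that are typical of the area: (i) every segment must regenerate exponentially fast, and (ii) the penalty contains a constant measuring how fast. Neither can be checked on a short trajectory. This paper removes both.

To describe the result, let $X_1,\dots,X_n$ be a concatenation of Markov chains, for the moment on a countable space. A procedure reports intervals. We call it *honest* if, with probability at least $1-\alpha$, every reported interval contains a change, **whatever the transition kernels are**.

Consider a change between two chains with relaxation time $T$. Suppose that their stationary laws are at Kolmogorov–Smirnov distance $\eta$ and share mass $\omega$ on $k$ states. None of these quantities is known to the procedure. Put $\Lambda=\log(n/(\alpha\Delta))$. We show that an honest procedure can isolate such a change within radius $\Delta$ if and only if

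$$
\Delta\ \gtrsim\ \frac{T\Lambda}{\eta^2}+\frac{T(\sqrt{k\Lambda}+\Lambda)}{\omega}. \tag{1.1}
$$

The first term is needed even when $T$ is known. The second is the whole price of knowing nothing about the dependence, and it is added to the first rather than multiplied with it. Calibration is thus possible with far fewer than $k$ observations, when most states have not been seen and the mixing time cannot be estimated.

The mechanism is as follows. Suppose that windows of data look "low" to the left of some time and "high" to its right. If there is no change, each state $x$ has a fixed probability $\mu(x)$ of being followed by a low window. A state visited on both sides then yields a surprise: on the left if $\mu(x)\le 1/2$, and on the right otherwise. So a single meeting of the two halves of the path turns a whole window into evidence, and order $\Lambda$ meetings suffice however weak the signal is.

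Our contributions are these.

- **A crossing inequality.** Theorem 1 is an exponential inequality with explicit constants and no mixing, recurrence or stationarity assumption. It yields an honest scan on general state spaces (Theorem 2).
- **Exact adaptation.** Theorem 3 attains (1.1), with the exact leading constant when the first term dominates. Theorem 5 shows that both terms and the constant are optimal. Theorem 4 gives radius $O(\log n)$ with no rate of mixing at all.
- **Computation.** The scan takes almost linear time (Proposition 1).

*The paper is organised as follows.* §2 reviews earlier work, and §3 defines the model and the scan. §4 states the theorems and sketches the main proof. §5 treats computation and §6 concludes. Full proofs are in the appendix.

## 2 BACKGROUND AND RELATED RESEARCH

Nonparametric detection of multiple changes was analysed for independent data by Zou et al. (2014) and Madrid Padilla et al. (2021), and under mixing conditions by Madrid Padilla et al. (2023). The honesty requirement comes from Frick et al. (2014) and Fryzlewicz (2024). We take scale-dependent thresholds from Dümbgen and Spokoiny (2001), and guarantees for individual changes from Verzelen et al. (2023).

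Under dependence, calibration usually relies on an estimated long-run variance (Dette et al., 2020) or on self-normalisation (Zhao et al., 2022). These guarantees are asymptotic and assume weak dependence, and coverage can break down when the dependence is strong (Gavioli-Akilagun and Fryzlewicz, 2023). For general stationary ergodic segments the number of changes cannot be estimated at all (Ryabko, 2010; Khaleghi and Ryabko, 2016).

For Markov chains, Jerison (2026) proves a data-dependent Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. It still needs a prior bound on regeneration times, and he explains why a confidence band cannot avoid one. Estimating the spectral gap takes a trajectory at least proportional to the number of states (Hsu et al., 2019). Tests based on transition counts (Anderson and Goodman, 1957) need repeated visits to each state. The closest finite-sample work is that of Saha and Ramdas (2026), who minimise a test martingale over all null laws and work out the case of two-state chains.

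We borrow betting martingales (Waudby-Smith and Ramdas, 2024) and their combination with classifiers (Podkopaev and Ramdas, 2023). That collisions become informative after $\sqrt k$ samples is a basic idea of property testing (Goldreich and Ron, 2000; Batu et al., 2013).

Banerjee et al. (2026) ask for an optimal nonparametric method for Markov chains on general state spaces under mild assumptions. We answer a strong form of their question.

**Question.** Can false detections be controlled with no assumption on mixing, and how much power does this cost?

## 3 PROBLEM STATEMENT

Let $E$ be a standard Borel space and $h:E\to\mathbb R$ a fixed measurable feature, such as $h(x)=x$ on $[0,1]$. The space is divided into *cells*, the level sets of a known measurable map $E\to\mathbb R$. Total variation distance takes values in $[0,1]$.

**Data generating process.** Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. There are unknown times $0=\tau_0<\dots<\tau_{K+1}=n$ and unknown kernels $P_i$ with

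$$
\mathbb P(X_{t+1}\in\cdot\mid\mathcal F_t)=P_i(X_t,\cdot),\qquad \tau_{i-1}<t<\tau_i .
$$

The first observation of a segment may have any conditional law. An interval *contains the change* $\tau_i$ if it contains $\tau_i$ and $\tau_i+1$. A procedure *certifies $\tau_i$ within $\Delta$* if it reports such an interval inside $(\tau_i-\Delta,\tau_i+\Delta]$. Honesty is required over all models satisfying the following assumption.

**Assumption 1.** For a known $\gamma\in[0,1)$, $\|P_i(x,\cdot)-P_i(x',\cdot)\|_{TV}\le\gamma$ whenever $x$ and $x'$ lie in the same cell.

**Remark 1.** If the cells are single points, the assumption is vacuous with $\gamma=0$. This is our choice on countable spaces. A known atom may be used as a cell with $\gamma=0$, and a known one-step small set with minorisation constant $\delta$ may be used with $\gamma=1-\delta$. Nothing is assumed about returns to the cells.

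Returns to cells are the only possible source of power. A path that never revisits a cell is the deterministic trajectory of a single kernel satisfying Assumption 1. On such a path, an honest procedure reports something with probability at most $\alpha$.

**The crossing score.** Fix integers $\ell\ge1$ and $1\le a<m$, and a measurable *classifier* $\phi:E^\ell\to(0,1)$. Put $W_t=\phi(X_{t+1},\dots,X_{t+\ell})$. Let $I_1,\dots,I_{2m}$ be nonempty finite sets of times, called *probes*, with $\max I_j+\ell\le\min I_{j+1}$. The first $m$ are left probes and the others are right probes. For $j\le m$ set

$$
U_j=\min_{t\in I_j}2W_t,\qquad V_j=\min_{t\in I_{m+j}}2(1-W_t).
$$

With order statistics in increasing order, the score is

$$
S=\sum_{j=1}^{m-a}\big(\log U_{(j)}+\log V_{(j)}\big).
$$

Two probes *cross* if some cell is visited during both. Let $\mathcal C$ be the event that, among any $a$ left probes and any $a$ right probes, some left probe crosses some right probe.

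**The scan.** Put $H=\lceil\log(n/\alpha)\rceil+2$. Take positive integers

$$
b\in\{\lceil e^{j/H}\rceil:0\le j\le H^2\},\qquad B\le H,\qquad a<m\le H^2,
$$

and set $\ell=Bb$ and $w=(B+2)b$. A *layout* is an interval $(jw,(j+2m+2a)w]\subseteq[1,n]$ cut into blocks of length $w$. In order, these are $a$ reference blocks, $m$ left blocks, $a$ idle blocks and $m$ right blocks. The probe of a block consists of its first $b$ times. The last $b$ times of a block are never used. Write

$$
\hat F_t(u)=\frac1\ell\sum_{j=1}^{\ell}\mathbb 1[h(X_{t+j})\le u].
$$

Let $r$ be the first time of a reference block. For $1\le i\le H^3+1$ define the *bracket* $J=\{u:(i-1)H^{-3}\le\hat F_r(u)<iH^{-3}\}$, skipping empty ones. The classifiers are

$$
D_t=\sup_{u\in J}\pm\big(\hat F_t(u)-\hat F_r(u)\big),\qquad W_t=\frac1{1+\exp[\beta D_t-\kappa]_G}.
$$

Here $[\cdot]_G$ denotes truncation to $[-G,G]$, $G\in\{1,\dots,H\}$, and $\log\beta,\kappa\in\{j/H:|j|\le H^2\}$.

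The scan reports a layout if its left and right probes satisfy $\mathcal C$ and, for at least one of these classifiers,

$$
S\ \ge\ \zeta:=\log\frac n{\alpha w}+19\log H+7+2m\log(1+\gamma). \tag{3.1}
$$

Let $\hat K$ be the largest number of pairwise disjoint reported intervals. The *selected intervals* are a disjoint family of that size whose longest member is as short as possible.

## 4 THEORETICAL RESULTS

### 4.1 A Crossing Inequality for Markov Chains

The following inequality does the job that a DKW inequality does in the mixing-based theory.

**Theorem 1.** Let $(X_t)$ be a homogeneous Markov chain, with any initial law, whose kernel satisfies Assumption 1. For every classifier and every choice of probes,

$$
\mathbb E\big[\mathbb 1_{\mathcal C}\,e^{S}\big]\le e^2m(1+\gamma)^{2m}.
$$

In particular, when the cells are points, $\mathbb P(\mathcal C,\,S\ge x)\le me^{2-x}$ for every Markov chain.

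### 4.2 Change Point Detection

**Theorem 2.** Under Assumption 1, for every $n$ and $K$, with probability at least $1-\alpha$ every interval reported by the scan contains a change. On this event $\hat K\le K$.

For power we consider one change $\tau=\tau_i$, with kernels $P_-=P_i$ and $P_+=P_{i+1}$. Let $\pi_\pm$ be their invariant laws and $F_\pm$ the distribution functions of $h$ under $\pi_\pm$. The other segments are arbitrary.

**Assumption 2.** Both segments adjacent to $\tau$ have length at least $\Delta$, and:

1. $P_\pm$ has norm at most $\lambda<1$ on the mean-zero functions in $L^2(\pi_\pm)$. We write $T=(1+\lambda)/(1-\lambda)$.
2. $|F_+(u^*)-F_-(u^*)|\ge\eta>0$ for some $u^*$.
3. There are $k$ cells $A_1,\dots,A_k$ with $\sum_j\min\{\pi_-(A_j),\pi_+(A_j)\}\ge\omega>0$.

Reversibility is not required, and $F_\pm$ may have jumps. Let $\sigma_\pm^2\le T/4$ be the long-run variances of $\mathbb 1[h(X_t)\le u^*]$ under the two stationary chains. The initial laws enter through

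$$
\psi(t)=\mathbb E\big\|\mathbb P(X_{\tau_{i-1}+t}\in\cdot\mid\mathcal F_{\tau_{i-1}})-\pi_-\big\|_{TV}+\mathbb E\big\|\mathbb P(X_{\tau+t}\in\cdot\mid\mathcal F_{\tau})-\pi_+\big\|_{TV}.
$$

We speak of *stationary starts* if $\psi(1)=0$, in which case $\psi$ vanishes. Put

$$
\Lambda=\log\frac n{\alpha\Delta},\qquad \Delta_{\rm meet}=\frac{T(\sqrt{k\Lambda}+\Lambda)}\omega .
$$

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) There is $C=C(\gamma)$ such that, if $\Lambda\ge C\log H$ and

$$
\Delta\ge C\big(T\Lambda/\eta^2+\Delta_{\rm meet}\big),
$$

then the scan certifies $\tau$ within $\Delta$ with probability at least $1-e^{-\Lambda}-\psi(\lceil\Delta/C\rceil)$.

(b) For $\varepsilon\in(0,1)$ put $\sigma^2=\max\{\sigma_-^2,\sigma_+^2,\varepsilon T/4\}$. There is $C=C(\varepsilon)$ such that, if $\gamma\le1/C$, $\Lambda\ge C\log H$, $0\le y\le\Lambda$ and

$$
\Delta\ge\max\Big\{(1+\varepsilon)\frac{4\sigma^2(\sqrt\Lambda+\sqrt y)^2}{\eta^2},\ C\Delta_{\rm meet}\Big\}, \tag{4.1}
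$$

then the scan certifies $\tau$ within $\Delta$ with probability at least $1-e^{-y}-\psi(\lceil\Delta/C\rceil)$.

To interpret (4.1), note that the difference of two Gaussian means of $\Delta$ observations of variance $\sigma^2$ has variance $2\sigma^2/\Delta$. Testing it with error probabilities $e^{-\Lambda}$ and $e^{-y}$ needs $\Delta\approx4\sigma^2(\sqrt\Lambda+\sqrt y)^2/\eta^2$. The scan matches this without knowing $u^*$ or $\sigma^2$, and remains valid for chains that have no long-run variance.

**Corollary 1.** Suppose that all segments have length at least $2\Delta$ and stationary starts. Suppose that every change satisfies the hypotheses of Theorem 3(a), or those of Theorem 3(b) with $y=\log(K/\alpha)$. Then with probability at least $1-2\alpha$, $\hat K=K$, and each selected interval has length at most $2\Delta$ and contains exactly one change.

No upper bound on $K$ is used. The same scan also has power when there is no spectral gap.

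**Theorem 4.** Let Assumption 1 hold. Fix aperiodic positive Harris recurrent kernels $P_\pm$ with $F_-\ne F_+$, such that some cell has positive mass under both $\pi_-$ and $\pi_+$. There is $C=C(P_-,P_+,\gamma)$ with the following property. Let $n\to\infty$, let both segments adjacent to $\tau$ have length at least $CH$, and let $\psi(t_n)\to0$ for some $t_n=o(H)$. Then the scan certifies $\tau$ within $CH$ with probability tending to one.

Taking $\alpha=1/n$, a fixed number of such changes is counted consistently at spacing $O(\log n)$. Regeneration times need only a finite mean, so a homogeneous segment may contain excursions of polynomial length, far longer than the segments being detected.

**Tightness.** The next theorem applies to every honest procedure, including randomised ones and those that know $(\Delta,T,\eta,k,\omega)$.

**Theorem 5.** Let $\alpha\le1/8$, $\eta,\omega\le1/2$, $k\ge2$, $3\Delta\le n$ and $y\le\Lambda$. Suppose that $E$ contains $k+2\lceil k/\omega^2\rceil$ points in distinct cells with distinct values of $h$. Suppose that an honest procedure certifies within $\Delta$, with probability at least $1-e^{-y}$, each change that satisfies Assumption 2 and has stationary starts.

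(a) There are universal constants $c,C>0$ such that $\Delta\ge c\,\Delta_{\rm meet}$ if $y\ge C$.

(b) For $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that, if $y\ge C$ and $\eta\le1/C$,

$$
\Delta\ge(1-\varepsilon)\frac{T(\sqrt\Lambda+\sqrt y)^2}{\eta^2}.
$$

Part (b) holds even if honesty is required only for stationary segments with the known parameter $T$.

If $\eta$ is bounded below, then $T\Lambda/\eta^2=O(\Delta_{\rm meet})$. Hence Theorems 3(a) and 5 prove (1.1) throughout their common range. Since $4\sigma^2\le T$, Theorems 3(b) and 5(b) give the exact minimax constant when $\Delta_{\rm meet}=o(T\Lambda/\eta^2)$, $\Lambda/\log H\to\infty$, $y\to\infty$ and $\gamma\to0$.

On continuous spaces, $k$ becomes a covering number.

**Corollary 2.** Let $E=[0,1]^d$ and let $h$ be the first coordinate. Replace Assumption 1 by $\|P_i(x,\cdot)-P_i(x',\cdot)\|_{TV}\le L\|x-x'\|_\infty$, with $L\ge L_0(d)$ known. Replace Assumption 2(3) by $\|\pi_--\pi_+\|_{TV}\le1/2$. In the range of Theorems 3(a) and 5, and up to constants depending on $d$, honest certification within $\Delta$ is possible if and only if

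$$
\Delta\gtrsim T\Lambda/\eta^2+T\sqrt{L^d\Lambda}.
$$

**Sketch of Proof of Theorem 3.**

1. Cut the data on each side of $\tau$ into order $\Lambda$ blocks.
2. In most blocks, $D_t$ is determined up to a small error by one window average (Lemma 1).
3. The unused ends of the blocks make them almost independent (Lemma 2).
4. A birthday bound gives the event $\mathcal C$ (Lemma 3).
5. A steep classifier gives the rate. A nearly flat one, with a suitably chosen slope, gives the exact constant.

## 5 COMPUTATION

The only combinatorial step is checking $\mathcal C$. The proofs use only layouts in which $a/m$ is small, and for these the check is cheap.

**Proposition 1.** Fix $\varsigma>0$ and restrict the scan to layouts with $\binom ma\le e^{\varsigma H}$. Theorems 2–4 remain true, with constants that also depend on $\varsigma$. Given the cell labels and the values $h(X_t)$, the selected intervals can be computed in $n(n/\alpha)^{\varsigma}H^{O(1)}$ operations.

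## 6 CONCLUSION

For Markovian data, the meetings of the path with itself can replace prior knowledge of the mixing rate. A single scan is honest for all kernels satisfying Assumption 1 and is minimax optimal for those with a spectral gap. Its only loss against an oracle is an additive birthday term, which no honest procedure can avoid.

**Limitations and future outlook.** The constants $C$ are large and the grids were chosen for ease of proof, so we make no claim about performance on small samples. The condition $\Lambda\ge C\log H$ excludes radii within a polylogarithmic factor of $n$ when $\alpha$ is fixed. On continuous spaces the cells must be supplied. Our radii are those of honest intervals; a point estimate inside such an interval can be more accurate. Theorem 1 also allows classifiers sensitive to changes that preserve the law of $h$, but we have not analysed their power.

## A PROOFS

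### A.1 Proof of Theorem 3

In the three lemmas below, all chains are stationary and satisfy Assumption 2(1). Note that $\lambda\le e^{-2/T}$ and $1/T\le1-\lambda\le2/T$. We use the Hoeffding inequality of Fan, Jiang and Sun (2021): for such a chain, $f:E\to[0,1]$ and $s\in\mathbb R$,

$$
\mathbb E\exp\Big(s\sum_{j=1}^\ell(f(X_j)-\pi f)\Big)\le e^{s^2\ell T/8}. \tag{A.1}
$$

Put $v=T/\ell$. For a block with first time $t_0$, in a chain where $h$ has distribution function $F$, let $\xi=\hat F_{t_0}(u^*)-F(u^*)$. Call the block *calm* if

- $\|\hat F_{t_0}-F\|_\infty\le v^{1/4}$ and $|\xi|\le\sqrt{v/\delta}$, and
- $|\hat F_t(u)-F(u)-\xi|\le\delta\sqrt v$ for all $t$ in its probe and all $u$ with $|F(u)-F(u^*)|\le H^{-3}+2v^{1/4}$.

**Lemma 1.** For every $\delta\in(0,1)$ there is $N_0$ such that, if $B,H,b/T\ge N_0$ and $\ell\le e^H$, a block is calm with probability at least $1-\delta$.

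**Lemma 2.** Let $Y_1,\dots,Y_q$ be stretches of the chain of equal length, each starting at least $b$ steps after the previous one ends. For bounded $\chi\ge0$,

$$
\mathbb E\prod_j\chi(Y_j)\le\big(\mathbb E\chi(Y_1)+\lambda^b\|\chi\|_\infty\big)^q .
$$

**Lemma 3.** Let two independent chains satisfy Assumption 2(3), and observe each at $NT$ fixed distinct times. The probability that no cell is seen in both samples is at most $3\exp\big(-\tfrac1{32}\min\{N\omega,N^2\omega^2/k\}\big)$.

**Step I: the layout.** Choose $\rho>0$ small, depending only on $\gamma$ in part (a) and only on $\varepsilon$ in part (b). Put $\delta=e^{-3/\rho}$ and fix an integer $B\ge\max\{N_0,1/\rho\}$. The constant $C$ is chosen last. We write $o(1)$ for quantities that tend to zero as $C\to\infty$, uniformly over the remaining parameters. Note that $H\ge\Lambda\ge C$ and $\Delta\ge CT\Lambda$.

In both parts $m$ will satisfy $\Lambda/\rho\le m\le21\Lambda/\rho\le H^2$. Let $a=\lceil\rho^2m\rceil\ge\rho\Lambda$. Let $b$ be the largest grid value with $(m+2a)w\le\Delta$. Then $b/T\to\infty$ and $(m+2a)w=(1-o(1))\Delta$. Hence

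$$
\lambda^b\le\delta,\qquad m\ell\ge(1-3\rho)\Delta,\qquad \zeta=(1+o(1))\Lambda+2m\log(1+\gamma). \tag{A.2}
$$

The last relation uses $\Delta/w\le4H^2$ and $\log H\le\Lambda/C$.

Take the layout whose left blocks end at $w\lfloor\tau/w\rfloor$. It lies in $(\tau-\Delta,\tau+\Delta]$ and contains the change. Its reference blocks and its right blocks begin at least $(a-1)w\ge\lceil\Delta/C\rceil$ steps into their respective segments. At a cost of $\psi(\lceil\Delta/C\rceil)$ in probability, we may therefore assume that the two sides are independent stationary chains.

**Step II: typical events.** Any $a$ probes contain $ab$ times, and $ab\ge c(\rho,B)\Delta$. Apply Lemma 3 with $N=ab/T$ and take a union bound over at most $4^m$ pairs of sets of probes. Since $\Delta\ge C\Delta_{\rm meet}$, this gives $\mathbb P(\mathcal C^c)\le e^{-2\Lambda}$ for large $C$.

By Lemma 2, any $a$ given blocks on one side all fail to be calm with probability at most $(2\delta)^a$. Moreover,

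$$
\binom ma(2\delta)^a\le(2e\delta/\rho^2)^a\le e^{-2a/\rho}\le e^{-2\Lambda}.
$$

So outside an event of probability $4e^{-2\Lambda}$, the event $\mathcal C$ holds, some reference block is calm, and fewer than $a$ left and fewer than $a$ right blocks are not calm.

Assume $F_+(u^*)-F_-(u^*)\ge\eta$ and use the plus sign in $D_t$. In the other case use the minus sign and negate every $\xi$. Choose a calm reference block, with error $\xi_0$, and the bracket $J$ containing $u^*$. Every $u\in J$ satisfies $|F_-(u)-F_-(u^*)|\le H^{-3}+2v^{1/4}$. Throughout the probe of a calm block with error $\xi$, therefore,

$$
D_t\le\xi-\xi_0+2\delta\sqrt v\quad\text{(left)},\qquad D_t\ge\eta+\xi-\xi_0-\delta\sqrt v\quad\text{(right)}. \tag{A.3}
$$

**Step III: part (a).** Take $m=\lceil\Lambda/\rho\rceil$. Then $v=o(\eta^2)$, so (A.3) gives $D_t\le\eta/4$ on calm left probes and $D_t\ge3\eta/4$ on calm right probes.

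Put $\nu=\log(2/(1+\gamma))>0$ and fix an integer $G\ge1$ with $\log(1+e^{-G})\le\nu/4$. Choose $\beta\in[8G/\eta,16G/\eta]$, and $\kappa$ within $1$ of $\beta\eta/2$. The grids contain such values because $n\ge\Delta\ge C/\eta^2$.

Each calm block then has $\log U_j$ or $\log V_j$ at least $\log2-\nu/4>0$, and every block has it at least $-G$. For small $\rho$,

$$
S\ge2(m-2a)(\log2-\nu/4)-2aG\ge2m\log(1+\gamma)+m\nu. \tag{A.4}
$$

Since $m\nu\ge2\Lambda$ for small $\rho$, (A.2) gives $S\ge\zeta$. As $4e^{-2\Lambda}\le e^{-\Lambda}$, part (a) follows.

**Step IV: part (b).** In this step, constants in $O(\cdot)$ depend only on $\varepsilon$. Replace $y$ by $\max\{y,\varepsilon^2\Lambda/100\}$ and put

$$
z=(\sqrt\Lambda+\sqrt y)^2,\qquad\theta=\sqrt{\Lambda/z},\qquad s=(1-\theta)/\theta .
$$

The replacement increases $z$ by a factor of at most $(1+\varepsilon/10)^2$, so $\Delta\ge(4+2\varepsilon)\sigma^2z/\eta^2$. Also $\Lambda\le z\le4\Lambda$, $1-\theta\ge\varepsilon/20$ and $s\in(0,1]$.

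Take $m=\lceil(4+\varepsilon)z/\rho\rceil$. By (A.2), $\ell\ge\rho\sigma^2/\eta^2$ for small $\rho$. Take $G=2$ and a grid value $\beta\in[e^{-1/H}\theta\rho/\eta,\ \theta\rho/\eta]$, which exists because $1\le1/\eta\le n$. Then $\beta^2v\le\rho T/\sigma^2\le4\rho/\varepsilon\le1$. Hence $|\beta\xi_0|\le\delta^{-1/2}$, and there is a grid value $\kappa$ within $1/H\le\delta$ of $\beta(\eta/2-\xi_0)$.

Put $g=\beta(\xi-\eta/2)$ for a left block and $g=\beta(-\xi-\eta/2)$ for a right block. Define

$$
L=\log\frac{1+e^{[g]_2}}2+3\delta\quad\text{if the block is calm},\qquad L=2\quad\text{otherwise}.
$$

Then $L\le2$, and $L$ depends only on its own block. The map $g\mapsto\log((1+e^{[g]_2})/2)$ is nondecreasing and 1-Lipschitz. So (A.3) shows that $-\log U_j$, or $-\log V_j$, is at most the value of $L$ on the corresponding block. Each term omitted from $S$ is at most $\log2$. Summing over the $2m$ blocks,

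$$
S\ge-\sum L-2a\log2. \tag{A.5}
$$

The covariance of $\mathbb 1[h(X_t)\le u^*]$ at lag $j$ is at most $\lambda^j/4$ in absolute value. Hence $\ell\operatorname{Var}\xi\le\sigma^2+T^2/\ell=(1+o(1))\sigma^2$. By (A.1), $\mathbb E|\xi|^3=O(v^{3/2})$. For large $C$ we obtain

$$
\mathbb Eg=-\theta\rho/2+O(\rho^2),\qquad\mathbb Eg^2\le\theta^2\rho+O(\rho^2),\qquad\mathbb E|g|^3=O(\rho^{3/2}).
$$

Taylor's theorem gives, uniformly in $g\in\mathbb R$ and $s\in[0,1]$,

$$
\Big(\frac{1+e^{[g]_2}}2\Big)^s\le1+\frac{sg}2+\frac{s(1+s)g^2}8+O(|g|^3).
$$

We have $s\theta=1-\theta$ and $(1+s)\theta=1$. Using Lemma 1 and $\delta=O(\rho^2)$,

$$
\mathbb Ee^{sL}\le1-(1-\theta)\rho/8+O(\rho^{3/2}).
$$

Apply Lemma 2 to each side, and then Markov's inequality. Since $\gamma\le1/C$, (A.2) gives $\zeta=(1+o(1))\Lambda$. Also $a=O(\rho z)$. Thus

$$
\mathbb P\Big(\sum L>-\zeta-2a\log2\Big)\le\exp\Big(s\Lambda-(1-\theta)(1+\varepsilon/4)z+O(\sqrt\rho\,z)\Big).
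$$

Now $s\Lambda-(1-\theta)z=-(1-\theta)^2z=-y$ and $(1-\theta)\varepsilon/4\ge\varepsilon^2/80$. For small $\rho$ the bound is therefore at most $e^{-y-\varepsilon^2z/160}$. Adding $4e^{-2\Lambda}$ gives at most $e^{-y}$ for large $C$. With (A.5), this proves part (b). ∎

### A.2 Proof of Lemma 1

Append independent uniform variables $\upsilon_t$ to the chain, which does not change $\lambda$. Put

$$
\tilde X_t=(1-\upsilon_t)F(h(X_t)-)+\upsilon_tF(h(X_t)).
$$

This variable is uniform on $[0,1]$, and almost surely $\mathbb 1[h(X_t)\le u]=\mathbb 1[\tilde X_t\le F(u)]$ for all $u$. Thus $\hat F_t(u)-F(u)=Z_t(F(u))$, where

$$
Z_t(p)=\frac1\ell\sum_{j=1}^\ell\big(\mathbb 1[\tilde X_{t+j}\le p]-p\big).
$$

We first show that, for a centred function $f$ of the enlarged chain and an integer $q\ge T$,

$$
\Big\|\max_{t\le q}\Big|\sum_{j\le t}f(X_j)\Big|\Big\|_2\le16\sqrt{Tq}\,\|f\|_2. \tag{A.6}
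$$

Let $r=\lceil T\rceil$ and $g=\sum_{j\ge0}P^{rj}f$, so that $\|g\|_2\le2\|f\|_2$. Each residue class of times modulo $r$ gives a chain $(Y_j)$ with at most $2q/r$ terms. The decomposition of Gordin (1969) reads

$$
\sum_{j\le t}f(Y_j)=\sum_{j\le t}\big(g(Y_{j+1})-P^rg(Y_j)\big)+g(Y_1)-g(Y_{t+1}).
$$

Apply Doob's inequality to the martingale, and bound the squared maximum of the last term by its sum of squares. The maximum over $t$ then has norm at most $4\sqrt{2q/r}\,\|g\|_2$. Summing over the $r$ classes gives (A.6).

Below, maxima over $t$ range over the probe. By (A.6), the maximum over $t$ of the absolute increment of $Z_t$ on a fixed interval of length $x$ has norm $O(\sqrt{vx})$.

Subdivide an interval $\mathcal I\subseteq[0,1]$ of length $d$ dyadically, to depth $R=\lceil\log_2(1/v)\rceil$. Summing squares shows that the largest increment at each level has norm $O(\sqrt{vd})$. The increment from the left end of $\mathcal I$ to a subdivision point uses at most one interval from each level. Between subdivision points, monotonicity of the empirical distribution function gives an error of at most $d2^{-R}\le\sqrt{vd}$. Hence

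$$
\Big\|\max_t\sup_{p,p'\in\mathcal I}|Z_t(p)-Z_t(p')|\Big\|_2=O\big(\sqrt{vd}\,\log(2/v)\big). \tag{A.7}
$$

Now let $N_0\to\infty$, so that $v\to0$.

- For $\mathcal I=[0,1]$, (A.7) is $o(v^{1/4})$.
- For $d\le2H^{-3}+4v^{1/4}$, (A.7) is $o(\sqrt v)$, because $\log(2/v)\le H+1$ and $v^{1/8}\log(2/v)\to0$.
- For fixed $p$, $Z_t(p)-Z_{t_0}(p)$ involves two sums of at most $b$ terms. By (A.6), its maximum has norm at most $32\sqrt{v/B}=o(\sqrt v)$.

Finally, $\mathbb E\xi^2\le v/4$ by (A.1), so $\mathbb P(|\xi|>\sqrt{v/\delta})\le\delta/4$. Markov's inequality applied to the three bounds above completes the proof. ∎

### A.3 Proof of Lemma 2

The stretches form a Markov chain with a common marginal law. Let $Q_j$ be its transition operators, and let $\Pi$ be integration against that law. Conditional expectation is an $L^2$ contraction, so $\|Q_j-\Pi\|\le\lambda^b$. The operator $A_j=\sqrt\chi\,Q_j\sqrt\chi$ therefore has norm at most $\mathbb E\chi+\lambda^b\|\chi\|_\infty$. The expectation of the product equals $\langle\sqrt\chi,A_1\cdots A_{q-1}\sqrt\chi\rangle$, and the bound follows. ∎

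### A.4 Proof of Lemma 3

We start with the standard avoidance bound for expander walks (Ajtai et al., 1987). If $f$ and $g$ are unit vectors in $L^2(\pi)$ vanishing on a set $A$, then $(\pi f)^2,(\pi g)^2\le1-\pi(A)$. For $j\ge1$, Cauchy–Schwarz gives

$$
\langle f,P^jg\rangle\le|\pi f||\pi g|+\lambda\sqrt{(1-(\pi f)^2)(1-(\pi g)^2)}\le1-(1-\lambda)\pi(A).
$$

Multiplying these operator norms, the chain avoids $A$ at $NT$ given times with probability at most $e^{-N\pi(A)}$.

Give the cell $A_j$ the weight $\min\{\pi_-(A_j),\pi_+(A_j)\}$, and call it heavy if its weight is at least $\omega/(2k)$. The heavy cells have total weight at least $\omega/2$. Put $q=N\omega/8$. Let $\mathcal A$ be the event that the first sample sees at most $q$ heavy cells and that the unseen heavy cells weigh at least $\omega/4$.

Form a set $R$ by keeping each heavy cell independently with probability $1/2$. Given a sample in $\mathcal A$, with probability at least $2^{-q-1}$ the set $R$ contains no seen cell and weighs at least $\omega/8$. Conditioning on $R$ instead, this event has probability at most $e^{-N\omega/8}$. Hence

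$$
\mathbb P(\mathcal A)\le2^{q+1}e^{-N\omega/8}\le2e^{-N\omega/32}.
$$

Outside $\mathcal A$, the seen cells weigh at least $\min\{\omega/4,N\omega^2/(16k)\}$. Apply the avoidance bound to the second chain. ∎

### A.5 Proof of Theorem 4

Choose $u^*$ with $\eta:=|F_+(u^*)-F_-(u^*)|>0$, and a cell $A$ charged by both laws. Take $\nu,G,\beta,\kappa,\rho$ as in Step III of §A.1. Put $B=1$, $m=\lceil H/\rho\rceil$ and $a=\lceil\rho^2m\rceil$.

Call a block good if its probe visits $A$ and $\|\hat F_t-F_\pm\|_\infty\le\eta/8$ for all $t$ in its probe. The Glivenko–Cantelli theorem for stationary ergodic sequences gives

$$
\max_{q\le2b}\ \sup_u\Big|\sum_{j\le q}\big(\mathbb 1[h(X_j)\le u]-F_\pm(u)\big)\Big|=o(b)\quad\text{almost surely as }b\to\infty .
$$

So we can fix $b$ such that a stationary block is good with probability at least $1-\rho^2/2$ on either side. This $b$ belongs to the grid for large $H$.

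Place the layout as in Step I. We have $(m+2a)w\le CH$ for a fixed $C$, and $(a-1)w\ge t_n$ eventually. Thus both sides may be taken stationary, at a cost tending to zero.

A stationary aperiodic positive Harris chain is mixing, so its sequence of blocks is ergodic. With probability tending to one, some reference block is good and fewer than $a$ blocks on each side are not good. Any two good probes cross in $A$, so $\mathcal C$ holds.

With a good reference block, the bracket containing $u^*$ and the appropriate sign, $D_t\le\eta/4$ on good left probes and $D_t\ge3\eta/4$ on good right probes. Hence (A.4) holds. Since $m\nu\ge2H\ge H+19\log H+7$ for large $H$, the layout is reported. ∎

### A.6 Proof of Theorem 5

All chains below live on the finitely many points given in the statement. Extend each kernel to be constant on the cells of these points, and equal to a fixed law elsewhere. Assumption 1 then holds.

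**Lemma 4.** Let $L\le3\Delta$. Let $\mathsf A$ be a mixture of laws of $L$ observations, each having a change that satisfies Assumption 2 with stationary starts. Let $\mathsf N$ be a mixture of laws of homogeneous chains of length $L$. Under the hypotheses of Theorem 5, no probability measure $\mathsf Q$ satisfies both $\mathsf Q\le e^{\Lambda-4}\mathsf N$ and $\mathsf Q\le\frac12e^y\mathsf A$.

*Proof.* We use the usual second moment argument over locations. Concatenate $M=\lfloor n/L\rfloor\ge n/(6\Delta)$ independent stretches with law $\mathsf N$, and fill the remaining times with part of one more. Let $\mathcal R$ be the event that a reported interval lies inside one of the $M$ stretches. Honesty gives $\mathbb P(\mathcal R)\le\alpha$.

If one stretch is given law $\mathsf A$ instead, then $\mathcal R$ fails with probability at most $e^{-y}$. If it is given law $\mathsf Q$, then $\mathcal R$ fails with probability at most $1/2$.

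Choose the stretch with law $\mathsf Q$ uniformly at random. The likelihood ratio with respect to the original law is an average of $M$ independent variables with mean one, each bounded by $e^{\Lambda-4}$. By Cauchy–Schwarz,

$$
\tfrac14\le\alpha\big(1+e^{\Lambda-4}/M\big)\le\tfrac18+6e^{-4}<\tfrac14,
$$

a contradiction. ∎

**Part (a).** Order the points by $h$ and split them into consecutive sets $E_-,E_0,E_+$ with $|E_0|=k$ and $|E_\pm|=\lceil k/\omega^2\rceil$. Put

$$
\pi_\pm=\omega\,\mathrm{Unif}(E_0)+(1-\omega)\,\mathrm{Unif}(E_\pm),\qquad P_\pm(x,\cdot)=\lambda\delta_x+(1-\lambda)\pi_\pm .
$$

These satisfy Assumption 2, since $1-\omega\ge\eta$.

Define a process of length $3\Delta$ with $X_1\sim\pi_-$. Its steps are independently of three types: a *switch* with probability $p=1/(3\Delta)$, a *hold* with probability $\lambda'=(1-p)\lambda$, and a *refresh* otherwise. A hold keeps the state. The other two types are *moves*. A move draws a new state from $\pi_-$ before the first switch, and from $\pi_+$ at and after it.

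Let $\mathcal E$ be the event that there is exactly one switch, at a step $t\to t+1$ with $\Delta\le t\le2\Delta$. Then $\mathbb P(\mathcal E)\ge\frac13(1-p)^{3\Delta-2}\ge\frac19$. Let $\mathsf A$ be the law of the process given $\mathcal E$. It is a mixture of the kind required in Lemma 4.

The expected number of moves is at most $6\Delta/T+1$. So it exceeds $q=\lceil36(6\Delta/T+1)\rceil$ with probability at most $1/36$. Run the process indefinitely, and let $Z=(Z_1,\dots,Z_{q+1})$ list $X_1$ and the states drawn in the first $q$ moves. The vector $Z$ is independent of the pattern of holds.

Suppose that a mixture $\mathsf N'$ of homogeneous chains satisfies

$$
\mathsf N'(z)\ge e^{-\Phi(z)}\,\mathbb P(Z=z)\quad\text{for all }z, \tag{A.8}
$$

with $\Phi\ge0$. Let $\mathsf N$ be the mixture of the same chains made lazy, with holding probability $\lambda'$. Let $\mathsf Q$ be the law of our process conditioned on three events: $\mathcal E$, at most $q$ moves, and $\Phi(Z)\le36\,\mathbb E\Phi(Z)$. Their intersection has probability at least $1/18$. Hence

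$$
\mathsf Q\le18\,\mathsf A,\qquad\mathsf Q\le18\,e^{36\,\mathbb E\Phi}\,\mathsf N .
$$

For $\Lambda\ge y\ge C$, Lemma 4 forces $\mathbb E\Phi\ge\Lambda/72$. We now give two choices of $\mathsf N'$.

*First choice.* Draw a copy $\tilde Z$ of $Z$, and let $n_x=\#\{j\le q:\tilde Z_j=x\}$. Start at $\tilde Z_1$. From $x$, move to $\tilde Z_{j+1}$, where $j$ is uniform among these $n_x$ indices; stay at $x$ if $n_x=0$. Given $\tilde Z$, this chain is homogeneous and reproduces $\tilde Z$ with probability at least $\prod_xn_x^{-n_x}$. So (A.8) holds with $\Phi=\sum_xn_x(n_x-1)\ge\sum_xn_x\log n_x$. Two different entries of $Z$ coincide with probability at most $2\omega^2/k$. Hence $\mathbb E\Phi\le2q^2\omega^2/k$, and $q\ge\sqrt{k\Lambda}/(12\omega)$.

*Second choice.* The sequence $Z$ is driven by a hidden regime, which records whether a switch has occurred. A state in $E_\pm$ determines the regime. Modify the process by redrawing the regime with a fair coin at each visit to $E_0$, before the next move. The resulting sequence of states is a homogeneous Markov chain. Each coin leaves the regime unchanged with probability $1/2$, so (A.8) holds with $\Phi=\#\{j\le q:Z_j\in E_0\}$. Hence $\mathbb E\Phi=q\omega$, and $q\ge\Lambda/(72\omega)$.

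For large $C$ the second bound gives $q\ge74$. Since $q\le216\Delta/T+37$, we get $\Delta\ge Tq/432$. The two bounds on $q$ prove (a).

**Part (b).** Label two of the points $0$ and $1$, and put $P_p(x,\cdot)=\lambda\delta_x+(1-\lambda)\mathrm{Ber}(p)$. For $r\in[0,1]$, let $\mathsf A_r$ be the law of two independent stationary stretches of length $\Delta$, with $p=(1-r\eta)/2$ and $p=(1+r\eta)/2$. The change in $\mathsf A=\mathsf A_1$ satisfies Assumption 2.

Let $\mathsf N$ be the stationary chain $P_{1/2}$ of length $2\Delta$. On the event $\{X_\Delta=X_{\Delta+1}\}$ we have $\mathsf N\ge\mathsf A_0$. This event has probability at least $3/8$ under every $\mathsf A_r$.

Put $\theta=\sqrt\Lambda/(\sqrt\Lambda+\sqrt y)$ and $z_0=\Delta\eta^2/T$. Fix $r\in\{0,1\}$ and let $d=|\theta-r|$. Under $\mathsf A_\theta$ and $\mathsf A_r$, the probabilities of leaving a given state differ by $(1-\lambda)d\eta/2$. Both are $\frac{1-\lambda}2(1+O(\eta))$, and their complements are $\frac{1+\lambda}2(1+O(\eta))$.

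Under $\mathsf A_\theta$, each transition therefore adds to $\log(\mathsf A_\theta/\mathsf A_r)$ a term with conditional mean $(1+O(\eta))d^2\eta^2/(2T)$ and conditional variance $O(d^2\eta^2/T)$. The two initial states add $O(1)$. By Chebyshev's inequality for the martingale part, with $\mathsf A_\theta$-probability at least $7/8$,

$$
\log(\mathsf A_\theta/\mathsf A_r)\le(1+O(\eta))\,d^2z_0+O(d\sqrt{z_0}+1). \tag{A.9}
$$

Suppose that (b) fails. Then $\theta^2z_0\le(1-\varepsilon)\Lambda$ and $(1-\theta)^2z_0\le(1-\varepsilon)y$. Let $\mathsf Q$ be $\mathsf A_\theta$ conditioned on $X_\Delta=X_{\Delta+1}$ and on (A.9) for both values of $r$. This event has probability at least $1/8$. For large $C$,

$$
\mathsf Q\le8e^{(1-\varepsilon/2)\Lambda}\,\mathsf N,\qquad\mathsf Q\le8e^{(1-\varepsilon/2)y}\,\mathsf A ,
$$

which contradicts Lemma 4. Honesty was used only for concatenations of stationary copies of $P_{1/2}$. ∎

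### A.7 Proof of Theorem 1

Let $\mu(x)=\mathbb E[W_t\mid X_t=x]\in(0,1)$, which does not depend on $t$. It is the integral of a $(0,1)$-valued function against $P(x,\cdot)$. So it varies by at most $\gamma$ on each cell.

For $r\in\{1,\dots,m\}$ put $p_r=r/m$ and $p_r'=1+\gamma-(r-1)/m$. Define a product $M_r$ by passing through the probes in order.

- In each of the first $m-a$ left probes that visit $\{\mu\le p_r\}$, include the factor $W_t/p_r$, where $t$ is the time of the first such visit.
- In each of the first $m-a$ right probes that visit $\{1-\mu\le p_r'\}$, include the factor $(1-W_t)/p_r'$ in the same way.

All other probes contribute the factor $1$. The decision to include a factor at time $t$ is $\mathcal F_t$-measurable. By the Markov property, the factor of probe $j$ has conditional mean at most one given $\mathcal F_{\min I_j}$. That factor is determined by time $\max I_j+\ell\le\min I_{j+1}$. Hence $\mathbb EM_r\le1$.

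We show that on $\mathcal C$ some $M_r$ includes all $2(m-a)$ factors. Let $\mu^*$ be the $a$-th largest of the numbers $\min_{t\in I_j}\mu(X_t)$, $j\le m$. More than $m-a$ left probes visit $\{\mu\le\mu^*\}$.

There are also $a$ left probes that stay in $\{\mu\ge\mu^*\}$. A right probe that stays in $\{\mu<\mu^*-\gamma\}$ crosses none of them. So on $\mathcal C$ there are fewer than $a$ such right probes, and more than $m-a$ right probes visit $\{\mu\ge\mu^*-\gamma\}$.

For $r=\lceil m\mu^*\rceil$, the product $M_r$ therefore includes exactly $m-a$ factors from each side. Since $4p_rp_r'\le(p_r+p_r')^2=(1+\gamma+1/m)^2$,

$$
M_r\ge\frac{e^S}{(4p_rp_r')^{m-a}}\ge\frac{e^S}{e^2(1+\gamma)^{2m}}.
$$

Thus $\mathbb 1_{\mathcal C}\,e^S\le e^2(1+\gamma)^{2m}\sum_{r=1}^mM_r$. Take expectations. ∎

### A.8 Proof of Theorem 2

There are at most $72H^{17}$ choices of $b,B,m,a,\beta,\kappa,G$, the reference block, the bracket index and the sign. Each choice has at most $n/w$ positions.

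Consider a choice whose layout contains no change, and condition on the data up to the end of its reference blocks. The classifier is then fixed, and the rest of the layout is a homogeneous chain. By Theorem 1 and (3.1), this choice causes a report with probability at most $e^{-5}H^{-17}\alpha w/n$. The total is at most $72e^{-5}\alpha\le\alpha$.

Disjoint intervals contain distinct changes, so $\hat K\le K$ when there is no false report. ∎

### A.9 Proofs of Corollaries 1 and 2

For Corollary 1, note that $\log(K/\alpha)\le\Lambda$. By Theorems 2 and 3, with probability at least $1-2\alpha$ there is no false report and every change is certified within $\Delta$. The $K$ certifying intervals are disjoint and have length at most $2\Delta$. The claims follow from the definitions of $\hat K$ and of the selected intervals.

For sufficiency in Corollary 2, use cubes of side at most $1/(2L)$ as cells. Then Theorem 3(a) applies with $\gamma=\omega=1/2$ and $k=\lceil2L\rceil^d$.

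For necessity, choose $9k'$ points $x_j$, with $k'\asymp L^d$, that have distinct first coordinates and are at mutual distance at least $2/L$. Put $\varphi_j(x)=(1-L\|x-x_j\|_\infty)_+$. At each $x$, at most one $\varphi_j$ is nonzero, and $\sum_j|\varphi_j(x)-\varphi_j(x')|\le L\|x-x'\|_\infty$. Any kernel on these points therefore extends to the $L$-Lipschitz kernel

$$
P(x,\cdot)=\sum_j\varphi_j(x)P(x_j,\cdot)+\Big(1-\sum_j\varphi_j(x)\Big)\delta_{x_1}.
$$

Use this extension in §A.6, with $\omega=1/2$ and $k=k'$. In both constructions there, $\|\pi_--\pi_+\|_{TV}\le1/2$. ∎

### A.10 Proof of Proposition 1

Removing layouts preserves honesty. The layouts used in §A.1 and §A.5 satisfy $\binom ma\le(e/\rho^2)^a$ and $a\le22\rho H$. They survive the restriction once $\rho$ is small in terms of $\varsigma$.

Fix a layout and a classifier. Sort the values of $h$ in the layout and store $\hat F_t-\hat F_r$ in a segment tree. Advancing $t$ takes two suffix additions, and $D_t$ is a range maximum or minimum. So $S$ costs $O(mw\log n)$ operations.

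Sorting the cell labels gives all crossings in $O(m^2b\log n)$ operations. To check $\mathcal C$, list the sets of $a$ left probes, and for each set count the right probes that cross none of its members. This costs $O(m^2e^{\varsigma H})$.

There are $H^{O(1)}$ parameter choices, each with at most $n/w$ positions, so the total cost is $ne^{\varsigma H}H^{O(1)}$. The selected intervals are found within the same bound, by greedy interval scheduling and a binary search on the maximal length. ∎
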